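# The Approximation Exponent of Undirected Node-Disjoint Paths with Constant Congestion $c\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Node-Disjoint Paths with Congestion (NDPwC) consists of a graph, a list of terminal pairs and an integer $c$. It asks for the largest number of pairs that can be joined by paths with no vertex on more than $c$ of them. For undirected graphs, Andrews, Chuzhoy, Khanna and Zhang proved that the problem is $(\log n)^{(1-\varepsilon)/(c+1)}$-hard to approximate unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. The known algorithms lose a polylogarithmic factor whose exponent does not tend to zero as $c$ grows.

We show that $1/(c+1)$ is the correct exponent for every fixed $c\ge2$. We give a randomized polynomial-time $(\log n)^{1/(c+1)}(\log\log n)^{O(1)}$-approximation for unweighted undirected NDPwC that never exceeds vertex congestion $c$. The guarantee is relative to the multicommodity flow relaxation, so it determines the integrality gap up to a power of $\log\log n$. The result extends to arbitrary integer vertex and edge capacities that are at least $c$, with no violation of the capacities.

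## 1 Introduction

The *node-disjoint paths* problem takes an undirected graph $G$ and pairs $(s_1,t_1),\dots,(s_k,t_k)$, and asks to join as many pairs as possible by disjoint paths. It has an $O(\sqrt n)$-approximation [21], and it is $2^{\Omega(\sqrt{\log n})}$-hard to approximate unless $NP\subseteq DTIME(n^{O(\log n)})$ [13]. In the version *with congestion* (NDPwC), each vertex may lie on $c$ paths. The edge version, EDPwC, reduces to NDPwC by passing to the line graph. Throughout, $n$ is the number of vertices plus the number of pairs.

In the *flow relaxation*, each pair sends at most one unit of flow and each vertex carries at most one unit. We write $F$ for its optimum. No solution with congestion $c$ routes more than $cF$ pairs.

Randomized rounding routes $\Omega(F)$ pairs with congestion $O(\log n/\log\log n)$ [24]. For edge congestion, the work of [10, 2, 12] led to a $\mathrm{polylog}\,k$-approximation with congestion 2, due to Chuzhoy and Li [14]. For vertex congestion, Chekuri and Ene [9] obtained a $\mathrm{polylog}\,k$-approximation with congestion 51, and an improvement to congestion 2 is reported in [13].

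The lower bounds behave differently. Andrews, Chuzhoy, Khanna and Zhang [4] (see also [3]) proved hardness $(\log n)^{(1-\varepsilon)/(c+1)}$ for every $\varepsilon>0$, unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. They also proved an integrality gap of $\Omega((\log n/(\log\log n)^2)^{1/(c+1)})$ for fixed $c$. Both bounds apply to EDPwC and hence to NDPwC. They leave open whether each additional unit of congestion really lowers the exponent.

**Our results:** We show that it does, at exactly the rate in [4], even for vertex congestion.

**Theorem 1** *For every fixed integer $c\ge2$ there is a randomized polynomial-time algorithm for undirected NDPwC that, with high probability, routes*
$$\Omega\!\left(\frac{F}{(\log n)^{1/(c+1)}(\log\log n)^{O(1)}}\right)$$
*pairs with vertex congestion at most $c$. The hidden constants depend on $c$.*

**Corollary 2** *Fix $c\ge2$.*

*(a) The same ratio is achievable, without violating any capacity, in undirected graphs whose vertices and edges have integer or infinite capacities of at least $c$.*

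*(b) With unit vertex capacities, and also with unit edge capacities, the worst ratio between the fractional and the $1/c$-integral optimum of the flow relaxation is $(\log n)^{1/(c+1)}$, up to a factor $(\log\log n)^{O(1)}$.*

**Proof:** For (a), subdivide each edge, give each pair private leaf terminals of capacity $c$, and truncate all capacities at $ck$. Replace a vertex of capacity $b$ by $\lfloor b/c\rfloor$ copies. This loses a factor of at most $2c$ in the fractional optimum, and Theorem 1 applies.

For the upper bound in (b), send $1/c$ along each routed path. Conversely, a $1/c$-integral flow of value $f$ routes at least $f$ pairs with congestion $c$, so the lower bound follows from [4]. □

We make no claim for $c=1$ or for weighted pairs. Unlike the ratios in [9, 14], ours depends on $n$ and not only on $k$.

**Overview of Techniques:** Select each flow path with probability $p$ times its value, and call the selected paths *canonical*. A vertex is overloaded with probability about $p^{c+1}$. A long path will meet many overloaded vertices, so instead of discarding it we build detours around them. The detours request about a $p^{c+1}$ fraction of every cut. Since the flow-cut gap is $O(\log n)$, they can be routed fractionally when $p^{c+1}\log n$ is small. This is the source of the exponent.

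The difficulty is to make the detours integral without using an extra unit of congestion. We do this in graphs where small sets expand and all other cuts are large, which we call *networks*. There, matrix concentration shows that the unused part of the graph keeps a large share of every cut while paths are inserted one at a time.

A general graph is turned into a network by replacing clusters of polylogarithmic boundary with expanders. Clusterings of this kind come from [2, 12, 14]. What is new is that a routing can be pulled back through a cluster with no increase in congestion. This step needs low degrees, so the algorithm makes two passes. The first routes many pairs with congestion $(\log\log n)^{O(1)}$. The second works in the union of those paths and lowers the congestion to $c$.

**Organization:** Section 2 reduces Theorem 1 to a statement about networks. Section 3 proves that statement.

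## 2. The Reduction to Networks

We assume that $n$ is large, take logarithms to base 2, and put $L=\log n$. The letter $K$ stands for a quantity bounded by $(\log\log n)^{O(1)}$, so $K\le L$. The letter $\Lambda$ stands for a quantity bounded by $L^{O(1)}$ with an absolute exponent. Both may change between occurrences, but they never depend on a parameter that is still to be chosen. We set $W=\lceil L^a\rceil$, with the constant $a$ so large that every quantity $\Lambda/\sqrt W$ below is at most $L^{-10}$.

"With high probability" (w.h.p.) allows a failure probability that is any fixed inverse polynomial in $n$. All constructions take randomized polynomial time.

For a vertex set $S$, let $\delta(S)$ be the set of edges leaving $S$, and let $\partial S$ be the set of vertices of $S$ with a neighbor outside. The set $S$ *splits* $R$ if it contains some but not all of $R$. A multiset $\Pi$ of vertices is *$\alpha$-well-linked* if $|\delta(S)|\ge\alpha\min\{|\Pi\cap S|,|\Pi\setminus S|\}$ for all $S$.

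We use the following known results.

**(F1)** [22] A demand on $k$ terminals that satisfies the cut condition is fractionally routable with edge congestion $O(\log k)$. The sparsest cut can be approximated within $O(\log k)$.

**(F2)** [23, 7, 19] In a connected $N$-vertex graph one can find a laminar family $\mathcal Y$ of depth $O(\log N)$, containing the singletons, with two properties for some $\beta=\mathrm{polylog}\,N$. For $Y\in\mathcal Y$, the inner ends of $\delta(Y)$ are $1/\beta$-well-linked in the graph induced on $Y$. A demand that respects the capacity of every $\delta(Y)$ is routable with congestion $\beta$.

**(F3)** Applying (F2) to the flow sparsifier of [18] gives, for any vertex set $\Omega$, a laminar family on $\Omega$ with the following property. Suppose a demand on $\Omega$ sends across each member $Y$ at most the value of the minimum cut between $Y$ and $\Omega\setminus Y$. Then it is routable with congestion $\mathrm{polylog}\,|\Omega|$.

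**(F4)** [20] On $N$ points, $N$ even, a randomized player can name $O(\log^2N)$ bisections adaptively so that any perfect matchings given in reply form a graph of expansion at least $1/2$.

**(F5)** [8] In a graph of treewidth $t$, for any $\ell$, one can find disjoint sets $S_1,\dots,S_\ell$ and $h\ge\lfloor t/(\ell\log t)^{O(1)}\rfloor$ disjoint paths, called *rails*, with the following property. Each $S_i$ contains a marked vertex of every rail, and any two equally large sets of these marked vertices are joined by disjoint paths inside $S_i$. The rails end at the marked vertices of $S_\ell$. (This is part of a strong path-of-sets system.)

**(F6)** [15, Theorem 1.2] In an $N$-vertex graph of expansion $1/2$ and maximum degree $D$, one can find as a minor any given graph with at most $N/(D\log N)^{O(1)}$ vertices and edges.

**(F7)** [11] If vertex demands can be routed to $h$ sinks with vertex congestion $u$, one can cover them by vertex-disjoint trees, each containing one sink and demand at most $u(1+\ln h)$.

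**(F8)** [9] Given $k$ pairs with fractional optimum $F$, one can route $\Omega(F/\mathrm{polylog}\,k)$ of them with vertex congestion 51.

Some of these procedures are randomized. The flows and paths that we derive from them can be checked, so we repeat them on failure.

### 2.1. Networks

Consider a multigraph whose edges all have capacity $1/q$, and write $d(S)=|\delta(S)|/q$. If $d(\{v\})\le\Delta_0$ for all $v$, the *lazy walk* takes each incident edge with probability $1/(2q\Delta_0)$. Let $\mathsf P$ be its transition matrix. The next lemma is a standard local form of Cheeger's inequality; compare [5].

**Lemma 3** *Given $\varphi<1$ and $s\ge2$, there is $\tau=O(\Delta_0^2\varphi^{-2}\log s)$ such that either all entries of $\mathsf P^\tau$ are at most $1/s$, or we can find a nonempty $S$ with $|S|\le4s$ and $d(S)\le\varphi|S|$.*

**Proof:** Take $\tau$ even. If an entry exceeds $1/s$, then $\|\mathsf P^{\tau/2}1_u\|_2^2>1/s$ for some $u$. Hence some $f=\mathsf P^t1_u$ has $\|f\|_2^2>1/s$ and
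$$\langle f,(I-\mathsf P)f\rangle\le\|f\|_2^2-\|\mathsf Pf\|_2^2\le(2\ln s/\tau)\|f\|_2^2 .$$
The vector $(f-1/(4s))_+$ has support of size at most $4s$, squared norm at least $\|f\|_2^2/2$, and no larger Dirichlet form. By Cheeger's inequality one of its level sets works. □

**Definition:** A *network* is a connected multigraph $H=(V,E)$ with $8W\le|V|\le n^{O(1)}$ and edge capacities $1/q$, for an integer $1\le q\le2L$, together with a family $\mathcal R$ of vertex sets called *resources*. It must satisfy:

**(N1)** $d(\{v\})\le K$ for all $v$, and $d(S)\ge\min\{|S|,|V\setminus S|,W\}/K$ for all $S$.

**(N2)** Each resource has at most $K$ vertices. Each vertex is in at least one and at most $K$ resources. Each $S$ splits at most $\Lambda d(S)$ resources.

A family of walks has *load* at most $c$ if every resource meets at most $c$ of them. Section 3 proves the following.

**Theorem 4** *Suppose $m$ pairs in a network can simultaneously send $1/q$ units each with edge congestion $K$, and each vertex is an end of at most $Kq$ pairs. For every integer $c\ge2$ we can route, in expectation, at least $m/(qK(qL)^{1/(c+1)})$ of the pairs with load at most $c$. Here $c$ may grow with $n$, and $K$ does not depend on it.*

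### 2.2. The Clustering

A *$q$-system* is a family of $m\le n^{O(1)}$ paths in $G$, with repetitions allowed, whose vertex congestion is at most $Kq$. We form a multigraph in which each path has its own copy of every edge that it uses. Each path has two *terminals*, located at its ends. Fix $\Delta$ with $q\le\Delta\le Kq$ that bounds the total number of edge ends and terminals at a vertex.

The *ports* of a set $C$ are the terminals in $C$ and the ends in $C$ of the edges of $\delta(C)$. Let $\pi(C)$ be their number. Given a partition into *clusters*, the *port graph* has the ports of all clusters as its vertices. It contains the edges between clusters, and a constant-degree expander on the ports of each cluster.

**Lemma 5** *Let $U=W^2$. We can delete at most $m/2$ edges, discard components without terminals, and partition the rest into connected clusters so that the following hold. Each cluster has at most $U^6$ ports, which are $1/K$-well-linked inside it. Each component is either a single cluster, or has a port graph with at least $U^5$ vertices in which $|\delta(S)|\ge\min\{|S|,|\bar S|,U\}/K$ for all $S$.*

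**Proof:** As in [14] we use a potential, here $\sum_C\phi(\pi(C))$ with $\phi(y)=y(1+\log y/\log U^6)$. On $[1,U^6]$ we have $y\le\phi(y)\le2y$ and $\phi'\le3$. Start with singletons.

Suppose a cut of a cluster has $y_1$ and $y_2$ ports on its sides, where $1\le y_1\le y_2$, and has at most $y_1/(10\log U^6)$ edges. Splitting along it lowers the potential by $\Omega(1/\log U)$. We split whenever (F1) finds such a cut. After this all clusters are $1/K$-well-linked.

Now consider the port graph of a component that has not been set aside. Apply Lemma 3 with unit capacities, $s=U^5$ and a small constant $\varphi$.

If no set is returned, there are at least $U^5$ vertices. A walk started uniformly in a set $S$ of size at most $U^5/2$ leaves it with probability at least $1/2$, so $|\delta(S)|\ge|S|/K$. We then partition the port graph into connected parts of size between $U^2$ and $O(U^2)$, and test whether fewer than $U$ edges separate some two parts. A cut with fewer than $U$ edges and more than $U^5/2$ vertices on each side leaves a whole part on each side. So if no two parts can be separated, the component is finished.

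In the remaining cases we have found a cut. Move each cluster to the side holding most of its ports. By expansion, the number of ports moved and the size of the new cut are both at most a constant times the size of the old cut. There are two cases.

*Case 1: a union $S$ of clusters has $y\le5U^5$ cluster ports and $O(\varphi)y$ leaving edges.* If $S$ has at most $y/8$ terminals, then $\pi(S)\le y/4$. We make $S$ one cluster, which lowers the potential by at least $y/2$. Otherwise we delete $\delta(S)$, charge $O(\varphi)$ to each terminal of $S$, and set $S$ aside.

*Case 2: a cut of $O(U)$ edges has at least $U^2/2$ cluster ports on each side.* If one side has at most $U^2/16$ terminals, we make it one cluster, and the potential drops as before. Otherwise we delete the cut and charge $O(1/U)$ to each terminal on the side with fewer terminals. A terminal receives $O(L)$ such charges.

Deletions do not raise the potential, so the process ends in polynomial time. Finally, in each set-aside piece, repeatedly delete cuts found by (F1) that have sparsity at most $\varphi/\log U$ with respect to the terminals. This charges each terminal $O(\varphi)$ and leaves components that can be single clusters. For small $\varphi$ the total charge is at most $m/2$. □

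In the next two subsections $C$ is a cluster and $\Pi$ is its multiset of $w\le W^{12}$ ports. They are $\alpha$-well-linked, with $\alpha=1/K$. Cuts are taken inside $C$. A set is *small* if it has at most $w/2$ ports.

### 2.3. The Coarse Router

**Lemma 6** *The ports can be partitioned into groups of size at most $Kq$ with the following property. Any family of pairs of ports with at most $K$ ends in each group can be routed in $C$ with vertex congestion $K$. Either there is only one group, or all groups have size at least $q$.*

**Proof:** Let $h=\lfloor\alpha w/(10\Delta)\rfloor$. If $h=0$, take one group. Otherwise put $u=w/h\le Kq$. A set $S$ with $|\partial S|\le h$ has at most $w/10$ or at least $9w/10$ ports. We grow a set of the first kind, starting with one vertex.

Try to send a unit from each port outside $S$ to $\partial S$ with vertex congestion $u$. If this fails, a minimum cut gives disjoint sets $X$ and $Y$ such that $Y\cap S=\emptyset$, all outside neighbors of $Y$ are in $X$, and $X\cup Y$ has more than $u|X|$ ports. Thus $|X|<h$. The set $Y$ has more than $(u-\Delta)|X|\ge|\delta(Y)|/\alpha$ ports, so it is not small. Replace $S$ by the complement of $Y$ together with one further vertex. This is a strictly larger set of the first kind.

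Eventually the flow exists. By (F7), at most $h$ disjoint rooted trees cover the ports outside $S$, with at most $Kq$ of them in each tree. Call a tree *full* if it has at least $q$ of these ports. Since $hq\le w/10$, the full trees hold at least $w/2$ ports.

By well-linkedness, the other ports can be sent to distinct ports of full trees with edge congestion $\lceil1/\alpha\rceil$. From there they continue to the roots. So all ports can reach the roots of the full trees with vertex congestion $Kq$. Apply (F7) again with these roots as sinks. The port sets of the new trees are the groups. We merge groups as needed to reach size $q$.

Given the pairs, move each end to the root of its new tree. Then spread it evenly over $q$ ports of the full tree with that root. This costs vertex congestion $K$ and leaves demand at most $K/q$ at each port. By (F1) that demand is routable with edge congestion $K/q$, hence with vertex congestion $K$.

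So all pairs are fractionally routable with vertex congestion $K$. There are at most $Kw$ pairs, and each use of (F8) routes a $1/K$ fraction of those remaining. After $K$ uses all are routed. □

### 2.4. The Exact Router

In this subsection $q=1$, so $\Delta\le K$.

#### 2.4.1 The Crossbar

Playing the cut-matching game along the rails follows [8, 14]. The minimality argument below is related to the deletable-edge lemma of [16].

**Lemma 7** *Let $C'$ be a subgraph of $C$ in which some $w'$ of the ports are $1/K$-well-linked. We can find a vertex set $N$ and an integer $h\ge\lfloor w'/K\rfloor$ such that:*

*(a) There are $h$ edge-disjoint paths in $C'$ from distinct ports to distinct vertices of $N$.*

*(b) Given an even number, at most $h$, of vertex-disjoint paths of $C$ that end in $N$, we can route any pairing of their first vertices with vertex congestion 2, using only $C'$ and these paths.*

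**Proof:** Play (F4) on the $w'$ ports, omitting one if $w'$ is odd. For each bisection there is a flow matching its two sides with integer edge congestion $\eta\le K$. Start with no edges. In each round, add an inclusion-minimal set of edges that makes this flow feasible, and reply with the matching given by an integral flow. In the final graph $C^*$ the ports in play are $1/K$-well-linked. Since $\Delta\le K$, its treewidth is at least $\lfloor w'/K\rfloor$.

Apply (F5) to $C^*$ with $\ell=\Theta(\log^2w')$. Let $N$ be the set of last vertices of the $h_0$ rails. We take $h=\lfloor h_0/K\rfloor$, and may assume that $h_0$ is large.

(a) Let $\pi^*(Y)$ be $|\delta_{C^*}(Y)|$ plus the number of ports in $Y$. We claim that every $Y$ with $|Y|\ge2$ has a partition into nonempty sets $Y_1,Y_2$ with $\pi^*(Y_i)\le\pi^*(Y)$.

This is clear if $Y$ spans no edge. Otherwise, among the edges spanned by $Y$, let $e$ be one added latest. By minimality, the part inside $Y$ of the flow of that round cannot be rerouted in $C^*[Y]-e$. Thus there is a partition whose net flow exceeds $\eta(|E(Y_1,Y_2)|-1)$. That net flow is at most $\eta$ times the contribution of either $Y_i$ to $\pi^*(Y)$. So both contributions are at least $|E(Y_1,Y_2)|$, and the claim follows.

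If there were fewer than $h_0/4$ paths as in (a), some $Y$ would have $\pi^*(Y)+|N\setminus Y|<h_0/4$. The set $N$ is 1-well-linked in $C^*$. So any set with $\pi^*<h_0/4$ has fewer than $h_0/4$ or more than $3h_0/4$ vertices of $N$. Apply the claim repeatedly, keeping the part with more of $N$. We reach a singleton containing more than $3h_0/4$ vertices of $N$, which is impossible.

(b) We first reroute by stable matching, as in [17]. Form a bipartite multigraph between the given paths and the rails, with an edge for each common vertex. Paths prefer earlier vertices and rails prefer later ones. A stable matching covers every path, because its last vertex is the first choice of a rail. Switch each path onto its rail at the matched vertex. By stability, the new paths are disjoint from each other and from the unmatched rails. The new paths and the unmatched rails form the first layer.

Play (F4) on an even number, at least $h_0/2$, of the unmatched rails. Answer round $i<\ell$ by disjoint paths in $S_i$. By (F6), the resulting expander has as a minor a Beneš network with at least $h$ inputs whose outputs are joined in pairs. In that network, any pairing of an even set of inputs can be routed disjointly.

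Choose one rail in the branch set of each input. Join the ends of the new paths to the ends of chosen rails by disjoint paths in $S_\ell$. The paths inside the sets $S_i$ form the second layer. Routing through the Beneš network uses each vertex for at most one pair in each layer. □

#### 2.4.2 Resources and Pockets

**Lemma 8** *Fix $c\ge2$. We can find a family of sets of ports, each of size at most $K$, with every port in at least one and at most $K$ of them, that has the following property. Any family of pairs of ports such that each set contains ends of at most $c$ pairs can be routed in $C$ with vertex congestion $c$.*

**Proof:** Let $\beta\le K$ be the congestion in (F3) for $W^{13}$ points. Put $r=5c$ and $\lambda=\lceil32r\Delta\beta\rceil$. A last parameter $Z\ge3\lambda^2/\alpha$ will be a sufficiently large power of $\log\log n$. If $w\le Z$, take the single set $\Pi$. Assume $w>Z$.

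*Regions.* We partition $C$ into connected *regions*, each with at most $K$ ports and leaving edges. Each region $b$ will carry a probability distribution $\sigma_b$, supported on at most $K$ of its vertices, such that
$$\sigma_b(S)\le2|\delta(S)|/\lambda\qquad\text{for all small }S.\tag{1}$$

Maintain a partition into small connected *cells* with at most $\lambda$ leaving edges each, starting with singletons. A cell has at most $\lambda/\alpha$ ports, so there are at least $3\lambda$ cells. Using a spanning tree, group them into connected regions of between $3\lambda$ and $O(\lambda^2)$ cells.

For each region $b$, try to send $\lambda/w$ units from $b$ to every port with edge congestion 1. If this succeeds, let $\sigma_b$ be the distribution of the last vertex in $b$ on a flow path. Then $\lambda\sigma_b(S)\le|\delta(S)|+\lambda|\Pi\cap S|/w$, which gives (1).

If it fails, we find $S\supseteq b$ with $|\delta(S)|<\lambda|\Pi\setminus S|/w$. Since $\lambda/w\le\alpha$, the set $S$ is small. While $S$ splits a cell $D$ with $|\delta(S\setminus D)|\le|\delta(S)|$, replace $S$ by $S\setminus D$. Afterwards every split cell has $|\delta(D\setminus S)|\le\lambda$, because
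$$|\delta(S\setminus D)|+|\delta(D\setminus S)|\le|\delta(S)|+|\delta(D)|.$$
Replace the cells that meet $S$ by the components of $S$ and of the sets $D\setminus S$. Each new cell is incident to an edge of $\delta(S)$, so there are at most $2\lambda$ new cells. At least $3\lambda$ old cells disappear. We restart with the smaller partition, so the process terminates.

*The sets.* Measure the distance between regions in their adjacency graph, which has degree at most $K$. Let $\Omega$ consist of the vertices that carry ports, and of the supports of $\sigma_b$ for all regions $b$ within distance $r$ of a port. Then $|\Omega|\le Kw$. Moreover,
$$|\Omega\cap S|\le K|\delta(S)|\qquad\text{for all small }S.\tag{2}$$
Indeed, a point of $\Omega\cap S$ lies in the radius-$r$ ball of regions around some port. Either that port is in $S$, or the ball contains an edge of $\delta(S)$. Each port and each edge is charged at most $K$ times.

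Apply (F3) to $\Omega$, and order $\Omega$ so that every member of the laminar family is an interval. Cut this order into *segments* of $Z$ points, the last possibly shorter. The *scope* of a port consists of the regions within distance $r$ of it and the segments that meet these regions. Two ports are *related* if their scopes have a common member. For each port, we take the set of all ports related to it. The required size bounds follow.

Now let a family of pairs as in the lemma be given, and let $A$ be the multiset of their ends. Ports in the same segment are related, so $|A|\le Kw/Z$.

**Claim.** *A small connected set $S$ with $|\partial S|\le|A\cap S|$ contains ends of at most $c$ pairs.*

If $S$ stays within distance $r$ of some end $a\in S$, then all its ports are related to $a$, and we are done. Otherwise choose a maximal set $A_0$ of pairwise unrelated ends in $S$. Then $|A\cap S|\le2c|A_0|$, and $S$ meets at least $r$ regions in the scope of each $a\in A_0$.

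A region split by $S$ contains a vertex of $\partial S$, and the scopes are disjoint. So for all but $|\partial S|/r$ of the ends $a\in A_0$, some region $b_a$ in the scope lies inside $S$. Let $\sigma=\sum\sigma_{b_a}$, summed over the ends that have such a region. Consider the demand that spreads $\sigma$ uniformly over the ports.

Take a member of the laminar family. Let $y$ be the value of its minimum cut, and let $S'$ be a small side of that cut. The set $\Omega\cap S'$ consists of at most two intervals. By (2) it meets at most $4+Ky/Z$ segments, and each segment meets at most one $b_a$. By (1), $\sigma(S')\le8y/\lambda+Ky/Z$. The demand that enters $S'$ is at most $|A|y/(\alpha w)\le Ky/Z$.

For large $Z$, (F3) therefore routes the demand with congestion at most $1/(2r\Delta)$. At least half of it leaves $S$. Hence $\sigma(S)\le|\delta(S)|/(r\Delta)\le|\partial S|/r$. Altogether $|A\cap S|\le4c|\partial S|/r<|\partial S|$, contrary to assumption. This proves the claim.

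*Pockets.* As in the linkage argument of [25], we advance past every small separator between the ends and the crossbar. Maintain a small set $S$ containing all ends, such that each of its components $S_1$ satisfies $|\partial S_1|\le|A\cap S_1|$. Call the components *pockets*. Initially $S$ is the set of vertices of $A$. At all times $|\delta(S)|\le\Delta|A|$.

We first trim, as in [26]. Let $\gamma=\alpha/3$, and choose $S^+\supseteq S$ to minimize $|\delta(S^+)|+\gamma|\Pi\cap S^+|$. Then $S^+$ has at most $4\Delta|A|/\alpha\le w/2$ ports. Let $Y$ be a small set disjoint from $S^+$, with $x$ ports and $e$ leaving edges in $C-S^+$. Minimality gives $|E(Y,S^+)|\le e+\gamma x$. So $\alpha x\le2e+\gamma x$, and $e\ge\gamma x$. The remaining ports are thus $\gamma$-well-linked in $C-S^+$. Apply Lemma 7 to this graph. For large $Z$ we have $h>3\Delta|A|/\alpha$.

Look for vertex-disjoint paths in $C-S$ that end in $N$, one for each end, starting at a neighbor of the pocket of that end.

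Suppose they exist. A pair with both ends in one pocket is routed inside it. Every other end goes through its pocket to its path, and Lemma 7(b) completes the routing. The congestion is at most 2 outside $S$. By the claim it is at most $c$ inside $S$.

Suppose they do not exist. By Menger's theorem there are a union $T$ of pockets and a set $X\subseteq C-S$, with $|X|<|A\cap T|$, such that $X$ separates the neighbors of $T$ from $N$ in $C-S$. Let $Y$ be the set reachable from these neighbors in $C-S-X$. Some component $S_1$ of $T\cup Y\cup X$ has $|X\cap S_1|<|A\cap S_1|$. Add $S_1$ to $S$.

The boundary of the new pocket lies in $X\cap S_1$ and in the boundaries of old pockets outside $S_1$. So the pocket inequality is preserved. The new $S$ has at most $|A|$ vertices of $N$. If it were not small, Lemma 7(a) would give $h\le\Delta|A|/\alpha+\Delta|A|+|A|$, which is false. The set $S$ has strictly grown, and we repeat. □

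### 2.5. Putting it Together

We derive Theorem 1 from Theorem 4.

*First pass.* Let $q=\lceil L\rceil$. For each pair make $q$ independent trials, each choosing a flow path with probability equal to its value. W.h.p. the result is a $q$-system, and its expected size is $qF$. Apply Lemmas 5 and 6. At least half of the paths survive the deletions.

In a component that is a single cluster, greedily choose surviving paths so that no group contains ends of two of them. This keeps a $1/(Kq)$ fraction, and Lemma 6 routes them.

In any other component, contract each group in the port graph to a node. A node with fewer than $q$ ports is a whole cluster; call it *deficient*. Merge adjacent deficient nodes as long as possible. By Lemma 5, a remaining deficient node with $x$ ports has at least $x/K$ leaving edges, and they all go to nodes that are not deficient. Spreading its ports along these edges assigns at most $Kq$ ports to each such node.

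For each of the $O(\log q)$ dyadic ranges of $x$, round this assignment by integrality of bipartite $b$-matching. Then merge each deficient node into its assigned neighbor. Every node now has between $q$ and $Kq$ ports.

With capacities $1/q$ and singleton resources, the resulting graph is a network. Each port belongs to only one path. So the surviving pairs can be routed fractionally through the expanders with congestion $K$. Apply Theorem 4 with load $\lceil\log L\rceil$, for which the factor $(qL)^{1/(c+1)}$ is a constant.

Expand each returned walk into a sequence of edges between clusters and crossings of clusters, using only ports of the nodes it visits. Shortcut it so that it crosses each cluster at most once. Lemma 6 realizes all crossings with vertex congestion $K$. In particular, each original pair is routed at most $K$ times. After removing duplicates we have a 1-system of expected size at least $F/K$.

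*Second pass.* Apply Lemmas 5 and 8 to this 1-system. Single-cluster components are treated greedily as before. In any other component, the port graph is a network with $q=1$, whose resources are the sets from Lemma 8. The last condition of (N2) holds because the ports of each cluster carry an expander.

Apply Theorem 4 with the given $c$. Shortcut each walk so that it crosses each cluster at most once, and realize the crossings by Lemma 8. The clusters are vertex-disjoint, so the vertex congestion is at most $c$. The expected number of routed pairs is at least $F/(KL^{1/(c+1)})$. Taking the best of polynomially many runs proves Theorem 1. □

## 3. Routing in a Network

We now prove Theorem 4. No $K$ in this section depends on its parameter $c$.

### 3.1 Construction

**Blocks.** We first find sets in which short random walks spread out.

**Lemma 9** *We can find disjoint sets, called blocks, and a number $\tau\le K$ with the following properties. Each block induces a graph of expansion at least $1/\Lambda$. The $\tau$-step lazy walk inside a block, called a block walk, ends at any given vertex with probability at most $1/W$. Some acyclic flow of congestion $K$, in multiples of $1/q$, sends one unit from every vertex outside the blocks to the blocks.*

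**Proof:** Let $\varphi$ be a small inverse power of $\log\log n$. If no such flow of congestion $\lceil1/\varphi\rceil$ exists, we find a set $S$ outside the current blocks with $d(S)<\varphi|S|$. We show that $S$ contains a new block.

Process $S$ recursively. Split a piece if (F1) finds a cut of sparsity at most $\varphi/\log|V|$. Otherwise apply Lemma 3 to the piece with $s=W$. If a set is returned, cut it off and discard it. If not, the piece is a block.

If no block appears, then $S$ is partitioned into sets of size at most $4W$ whose total boundary capacity is $O(\varphi)|S|$. For small $\varphi$ this contradicts (N1). □

Call the union of the blocks the *ground*. We may assume that the flow stops on reaching the ground. A *descent* follows outgoing edges with probability proportional to their flow, until it reaches the ground.

A non-ground vertex $v$ has outflow $f(v)\le K_0$, for some $K_0\le K$, and inflow $f(v)-1$. Start one descent at each non-ground vertex. Let $n_t(v)$ be the expected number of them that visit $v$ at step $t$ or later. Off the ground we have $n_0=f$, and induction gives $n_t\le(1-1/K_0)^tf$. On the ground the same decay follows one step later. So we can fix $j\le K$ such that $n_j(v)\le1/W$ for all $v$. W.h.p. a descent has at most $\Lambda$ steps.

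The *stem* of $u$ consists of the first $j$ steps of a descent from $u$, followed by a block walk if these reach the ground. For $u$ in the ground it is just a block walk. Its end distribution $\mu^0_u$ is at most $1/W$ everywhere. If one stem is drawn from each vertex, each edge is used at most $K/q$ times in expectation.

**Cut Density.** Let $\mu=(\mu_u)_{u\in V}$ be distributions on $V$. Let $Q_{uv}(S)$ be the probability that $S$ separates independent samples from $\mu_u$ and $\mu_v$. Put $Q_u=\frac1q\sum_{uv\in E}Q_{uv}$. For $x\in\mathbb R^V$ define
$$\|x\|_\mu=\max_{\emptyset\ne S\ne V}\frac{\left|\sum_ux(u)Q_u(S)\right|}{d(S)} .$$
This is monotone on nonnegative vectors. The bound on stems gives $\|\mathbf 1\|_{\mu^0}\le K$.

Let $\mathcal Y$ be the family (F2) for $H$, or for a supergraph whose cuts are at most $K$ times larger. We omit $V$ from $\mathcal Y$. Call $x\ge0$ *thin* if $\sum_ux(u)Q_u(Y)\le(\Lambda/W)\,d(Y)$ for all $Y\in\mathcal Y$.

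**Lemma 10** *Assume $\|\mathbf 1\|_\mu\le K$.*

*(a) Let $x_1,x_2,\dots$ be an adapted sequence of thin vectors with $\sum_t\mathbb E[x_t\mid\text{past}]\le\Lambda$ in each coordinate. W.h.p. all partial sums of $x_t-\mathbb E[x_t\mid\text{past}]$ have norm at most $\Lambda/\sqrt W$.*

*(b) Let $x$ be a function of independent variables $\xi_t$. Suppose that changing $\xi_t$ to $\xi_t'$ changes $x$ coordinatewise by at most $b_t(\xi_t)+b_t(\xi_t')$, where the $b_t$ are thin and $\sum_t\mathbb Eb_t\le\Lambda$ in each coordinate. Then w.h.p. $\|x-\mathbb Ex\|_\mu\le\Lambda/\sqrt W$.*

**Proof:** In both cases we have martingale differences $y_t$ with $|y_t|$ thin and $\sum_t\mathbb E[|y_t|\mid\text{past}]\le\Lambda$. In (b) these come from the Doob martingale.

For vertices $a,b$, let $e_{ab}\in\mathbb R^{\mathcal Y}$ have coordinates $(1_Y(a)-1_Y(b))/\sqrt{d(Y)}$. Define
$$M(x)=\sum_u\frac{x(u)}q\sum_{uv\in E}\ \mathbb E_{a\sim\mu_u,\,b\sim\mu_v}\,e_{ab}e_{ab}^{\top}.$$
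Each $e_{ab}$ has $O(L)$ nonzero coordinates. So for $x\ge0$, Cauchy–Schwarz gives
$$\|M(x)\|\le O(L)\max_{Y\in\mathcal Y}\sum_ux(u)Q_u(Y)/d(Y).$$
Thus $\|M(y_t)\|\le\|M(|y_t|)\|\le\Lambda/W$ and $\|M(\mathbf 1)\|\le\Lambda$. Splitting $y_t$ into its positive and negative parts gives $M(y_t)^2\preceq(\Lambda/W)M(|y_t|)$. The predictable quadratic variation therefore has norm at most $\Lambda/W$.

Consider a $D$-dimensional matrix martingale with increments at most $R$ and quadratic variation at most $\sigma^2$. By the matrix Freedman inequality [27], it ever reaches norm $s$ with probability at most $2D\exp(-s^2/(2\sigma^2+2Rs/3))$. Hence w.h.p. all partial sums of $M(y_t)$ have norm at most $\Lambda/\sqrt W$.

Finally fix $S$. In the tree of $\mathcal Y$, give the edge above $Y$ capacity $d(Y)$. By (F2), the maximum flow in this tree between $S$ and $V\setminus S$ is at most $\Lambda d(S)$. A minimum cut therefore writes $1_S$ as a constant plus $\sum_Y\epsilon_Y1_Y$, with $\epsilon_Y\in\{0,\pm1\}$ and $\sum_Y|\epsilon_Y|d(Y)\le\Lambda d(S)$. For $\zeta_Y=\epsilon_Y\sqrt{d(Y)}$ we have $\sum_ux(u)Q_u(S)=\zeta^\top M(x)\zeta$ and $\|\zeta\|_2^2\le\Lambda d(S)$. □

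The use of a hierarchy to bring spectral tools to bear on cuts is in the spirit of [1]. In (b), if $x$ and the number of variables are polynomially bounded, it suffices that each $b_t$ is thin w.h.p. We may then condition each $\xi_t$ on this event.

**Tails.** A stem may end far from the ground. We now extend the stems so that they always end in it, while keeping them short.

**Lemma 11** *We can sample a graph $H^+\supseteq H$ on $V$ whose cuts are at most $K$ times those of $H$, resources $\mathcal R^+$ satisfying (N2), and a set $X_0$. With them we obtain, for each $u$, a distribution on walks in $H^+$ that start at $u$ and have at most $K$ steps. Call these walks tails, and let $\mu_u$ be their end distribution. The following hold.*

*(T1) If one tail is drawn from each vertex, each vertex lies on at most $K$ of them in expectation. Each possible tail has probability at least $1/n$. Also $\|\mathbf 1\|_\mu\le K$.*

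*(T2) Each $\mu_u$ is a mixture of end distributions of block walks.*

*(T3) Walks in $H^+-X_0$ with load at most $c$ for $\mathcal R^+$ can be turned into walks in $H$ with the same ends and load at most $c$ for $\mathcal R$.*

*(T4) Let $z(u)$ be the probability that a tail from $u$ meets $X_0$. Then $\mathbb Ez(u)\le L^{-10}$. W.h.p. $\|z\|_\mu\le L^{-10}$, and $\langle\mu_u,z\rangle\le L^{-10}$ for all $u$.*

**Proof:** Order the non-ground vertices. Each such vertex $a$ independently draws a *route*: a descent, conditioned to have at most $\Lambda$ steps, followed by a block walk. The conditioning at most doubles any probability. The *middle* of the route is the part of the descent after step $j$. The *shadow* of $a$ is the union of the resources that meet the middle.

Let $\mathrm{sh}(v)$ be the number of shadows containing $v$. Then $\mathbb E\,\mathrm{sh}(v)\le K/W$. The expected number of routes through $v$ is at most $K$. So for a suitable $K_1\le K$, the amount $\mathrm{ov}(v)\ge0$ by which this number exceeds $K_1$ has expectation at most $1/W$.

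Call $a$ *invalid* if its route meets the shadow of another vertex, or contains a vertex lying on more than $K_1$ earlier routes. Let $X_0$ consist of all shadows and all invalid vertices.

For valid $a$, add an edge $e_a$ from $a$ to the end of its route. For invalid $a$, let $e_a$ go to the end of a path from $a$ in a fixed decomposition of the flow of Lemma 9 into paths of value $1/q$. Each edge of $H$ lies on at most $K$ of these routes and paths, which bounds the cuts of $H^+$.

A tail is a stem. If the stem ends at a non-ground vertex $a$, it is followed by $e_a$ and a block walk. Stems end at such an $a$ with total probability at most $1/W$. So the extensions visit each vertex at most $\Lambda/W$ times in expectation, and cross each $S$ at most $\Lambda d(S)/W$ times. Hence
$$\|x\|_\mu\le\|x\|_{\mu^0}+\Lambda/W\qquad\text{for }0\le x\le1.\tag{3}$$
Each step of a tail has probability at least $1/(Kq)$. This proves (T1) and (T2).

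Enlarge each resource $R$ by all valid $a$ whose route meets $R$ outside its middle. A route has at most $K$ vertices outside its middle, and each vertex is on at most $K_1+1$ valid routes. If $S$ splits the enlarged resource but not $R$, then one of these routes crosses $S$. So the enlarged family $\mathcal R^+$ satisfies (N2).

For (T3), replace each edge $e_a$ that is used by its route. Here $a\notin X_0$, so $a$ is valid. Suppose $R$ meets the middle of a used route, say that of $a$. Then $R\subseteq X_0$, and no other valid route meets $R$. So only the at most $c$ walks through $a$ meet $R$. For any other $R$, a new walk can meet $R$ only if the old walk met the enlarged resource.

It remains to prove (T4). For a non-ground vertex $a$, append one more block walk to its route. Define three probabilities over that extra walk.

- $y^<(a)$ is the probability that the extended route meets an earlier shadow, or a vertex on more than $K_1$ earlier routes.
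- $y^>(a)$ is the same with the order reversed.
- $y^=(a)$ is the probability that the extra walk meets the shadow of $a$.

Set all three to zero on the ground. Let $\kappa_0(u,v)$ be the probability that the stem of $u$ visits $v$. Then
$$z\le\kappa_0(\mathrm{sh}+y^<+y^>+y^=).$$

Let $\kappa_1(a,v)$ be the probability that the extended route of $a$ visits $v$. Both matrices have row and column sums at most $\Lambda$. Given the earlier routes, the expectation of $y^<(a)$ is at most $(\kappa_1(\mathrm{sh}+\mathrm{ov}))(a)$, and likewise for $y^>(a)$ given the later routes. Given the descent of $a$, each position of the extra walk is at any fixed vertex with probability at most $1/W$. So $\mathbb Ey^=(a)\le\Lambda/W$. It follows that $\mathbb Ez(u)\le\Lambda/W$.

Now use Lemma 10 with $\mu^0$ and the hierarchy of $H$. By (N1) and $\mu_u^0\le1/W$, we have $Q_u(Y)\le(K/W)d(Y)$ for all $u$ and $Y$. Thus every nonnegative vector of $\ell_1$-norm at most $\Lambda$ is thin.

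Part (b) bounds the norms of $\kappa_0\,\mathrm{sh}$, $\kappa_0y^=$ and $\kappa_0\kappa_1(\mathrm{sh}+\mathrm{ov})$ by $\Lambda/\sqrt W$. Part (a), applied to the vectors $y^<(a)\kappa_0(\cdot,a)$ in order, then gives the same bound for $\kappa_0y^<$. The reverse order handles $\kappa_0y^>$. Now (3) bounds $\|z\|_\mu$.

Finally, on the ground we have $z\le\kappa_0\,\mathrm{sh}$. The average of $\kappa_0\,\mathrm{sh}$ over the end of a block walk is a sum of independent terms of size at most $\Lambda/W$, with mean at most $K/W$. A Chernoff bound and (T2) finish the proof. □

From now on $\mu$ is as in Lemma 11, $\|\cdot\|$ means $\|\cdot\|_\mu$, resources are those of $\mathcal R^+$, and $\mathcal Y$ is the hierarchy of $H^+$.

### 3.2 Analysis

**Deleting Vertices.** A *link* is an edge of $H$, with capacity $1/q$, or a possible tail, with capacity equal to its probability. There are polynomially many links. A *subnetwork* consists of a set $A\subseteq V$ and some links with both ends in $A$. For $S\subseteq A$, let $\mathrm{cap}(S)$ be the capacity of its links that have exactly one end in $S$.

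A subnetwork is *faithful* if every $S\subseteq A$ has an extension $\tilde S\subseteq V$ with $\tilde S\cap A=S$ and $d(\tilde S)\le K\,\mathrm{cap}(S)$. The graph $H$ itself is faithful. A faithful subnetwork is connected. By (F1), a demand on $A$ that sends at most $\eta\,d(S)$ across every $S\subseteq V$ is routable in it with congestion $KL\eta$.

Given $X\subseteq V$, call $u$ *alive* if a tail from $u$ avoids $X$ with probability at least $0.99$. Otherwise call it *dead*. Let $A$ be the set of alive vertices.

**Lemma 12** *Suppose that*
$$\|1_{V\setminus A}\|\le0.1\qquad\text{and}\qquad\mu_u(V\setminus A)\le0.01\ \text{ for all }u.\tag{4}$$
*Then the links that avoid $X$ and have both ends in $A$ form a faithful subnetwork.*

**Proof:** Let $\tilde S$ consist of $S$ and the dead vertices $u$ with $\mu_u(S)\ge1/2$. Call $u$ *loyal* if $\mu_u$ gives mass at least $0.4$ to the side of $\tilde S$ that contains $u$. Dead vertices are loyal by (4). The tails of a disloyal vertex contribute at least $0.58$ to $\mathrm{cap}(S)$. So there are at most $2\,\mathrm{cap}(S)$ disloyal vertices.

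Consider the edges of $\delta(\tilde S)$. Those with two alive ends, or with a disloyal end, have total capacity at most $K\,\mathrm{cap}(S)$. Any other edge $uv$ has a dead end and satisfies $Q_{uv}(\tilde S)\ge0.4$. By (4) these edges have total capacity at most $d(\tilde S)/4$. □

**Light Walks.** To apply Lemma 10 to whole paths, we must make the paths thin. Let $\kappa(u,v)$ be the capacity of the links that contain both $u$ and $v$, plus the number of resources that contain both. This matrix is symmetric, has diagonal entries at least 1, and has row sums at most $K$. For fixed $i$ we have $\sum_{u\in S,v\notin S}\kappa^i(u,v)\le\Lambda d(S)$. For $i=1$ this follows from Lemma 11, and larger $i$ follow from the bound on the row sums.

The *test sets* are the blocks and the sets $\partial Y$ for $Y\in\mathcal Y$, with boundaries taken in $H^+$. Each vertex is in $O(L)$ test sets. By (F2) and Lemma 9,
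$$\sum_Z\min\{|Z\cap S|,|Z\setminus S|\}\le\Lambda d(S),$$
where $Z$ ranges over the test sets. Put $m_Z=\kappa^71_Z$. Since $m_Z(S)\le K|Z\cap S|+\sum_{u\in Z\setminus S,\,v\in S}\kappa^7(u,v)$, we get
$$\sum_Z\min\{m_Z(S),m_Z(V\setminus S)\}\le\Lambda d(S).\tag{5}$$

Call $x\ge0$ *sparse* if $\langle x,\kappa^21_Z\rangle\le\Lambda$ for every test set $Z$. Call a vertex set $D$ *light* if $\kappa^41_D$ is sparse.

**Lemma 13** *A sparse vector $x$ is thin, and $\langle\mu_u,x\rangle\le\Lambda/W$ for all $u$.*

**Proof:** The second claim follows from (T2). For the first, let $Y\in\mathcal Y$.

If both sides of $Y$ have more than $W$ vertices, then $d(Y)\ge W/K$. Tails from adjacent vertices can end on different sides only if one of them meets $\partial Y$. So $Q_u(Y)\le2(\kappa^21_{\partial Y})(u)$, which suffices.

Otherwise some side $Y'$ has $|Y'|\le Kd(Y)$. By (T2), $\mu_u(Y')\le\sum_B(\kappa1_B)(u)\,|Y'\cap B|/W$, where $B$ ranges over the blocks. Hence $\sum_ux(u)Q_u(Y)\le\Lambda|Y'|/W$. □

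A *request* is a list of pairs $(a_1,b_1),\dots,(a_r,b_r)$ in $A$. A *solution* is a walk from $a_1$ to $b_r$ that uses links and may jump freely between $b_i$ and $a_{i+1}$. It is light if the vertex set of its links is light.

**Lemma 14** *Suppose a random request can be sampled efficiently, and its expected demand is routable in a faithful subnetwork with congestion $\eta\ge n^{-O(1)}$. Then w.h.p. we can find a randomized rule that gives every request a light solution, and that uses each link $e$ with overall probability $O(\eta)\,\mathrm{cap}(e)$.*

**Proof:** Ignore links whose two ends coincide. For link lengths $\ell$, write $\mathrm{vol}(\ell)=\sum_e\mathrm{cap}(e)\ell(e)$. We use multiplicative weights [6], estimating expectations by sampling. It suffices to give, for each $\ell$ of volume 1, a rule with light solutions of expected length at most $4\eta$. We will find $\ell'\ge\ell$ of volume at most 4 for which all shortest solutions are light. Their expected length is at most $\eta\,\mathrm{vol}(\ell')$.

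Let $\nu_Z(e)$ be the sum of $\kappa^61_Z$ over the vertices of $e$. For lengths $\ell'$, let $r_Z(u)$ be the average distance from $u$ to a vertex of $A$ chosen in proportion to $m_Z$. Let $r_Z(e)$ be the sum of $r_Z$ over the two ends of $e$. Test sets with $m_Z(A)=0$ have $\nu_Z=0$ and are ignored.

By (5), the sum over $Z$ of the product demands $m_Z(u)m_Z(v)/m_Z(A)$ is routable with congestion $\Lambda$. So for some fixed $\Lambda_1\le\Lambda$ and every $\ell'$,
$$\sum_e\mathrm{cap}(e)\sum_Z\nu_Z(e)r_Z(e)\le\sum_Z\sum_{u\in A}m_Z(u)r_Z(u)\le\Lambda_1\mathrm{vol}(\ell').$$

Start from $\ell_0$, obtained by adding to $\ell$ the constant that raises the volume to 2. Put $\epsilon=1/(4\Lambda_1)$. While some link has $\ell'(e)<\epsilon\sum_Z\nu_Z(e)r_Z(e)$, double its length. Distances only increase, so at all times
$$\ell'(e)\le\ell_0(e)+2\epsilon\sum_Z\nu_Z(e)r_Z(e).$$
Hence $\mathrm{vol}(\ell')\le2+\mathrm{vol}(\ell')/2$, and the volume stays at most 4. All lengths stay between $n^{-O(1)}$ and $n^{O(1)}$, so the process ends in polynomial time.

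Take a shortest solution, a test set $Z$ and a number $R>0$. Consider the links of the solution with $R\le r_Z(e)<2R$. The part of the solution between the first and the last of them has length at most $4R$. Each such link in that part has length at least $\epsilon R\,\nu_Z(e)$. So their total $\nu_Z$-value is at most $4/\epsilon+K$. There are $O(L)$ dyadic ranges of $R$, and so the solution is light. □

### 3.3 The Routing

**Canonical Paths.** Apply Lemma 14 in $H$ to a uniformly random one of the $m$ pairs, with $\eta=Kq/m$. Set
$$p=\frac1{K^*(qL)^{1/(c+1)}},$$
where $K^*$ is a sufficiently large power of $\log\log n$. Select each pair independently with probability $p/q$, and draw a light *canonical path* for it. Let $M$ be the number of canonical paths, and let $N(u)$ be the number through $u$. Then $\mathbb EM=pm/q$ and $\mathbb EN(u)\le Kp$. W.h.p. $N(u)\le L$ for all $u$.

Put $j_0=\lceil10\log L\rceil$. For each canonical path $P$ and each $u\in P$, draw $j_0$ independent tails from $u$. Let $P^+$ be their union over all $u\in P$, so $P\subseteq P^+$. These tails stay hidden until $P$ is processed.

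Let $\psi(u,R)$ be the probability that a tail from $u$ meets the resource $R$, and put $g(R)=\sum_uN(u)\psi(u,R)$. Let $K_2\le K$ bound the number of resources that one tail meets, and let $\theta=1/(1000j_0K_2)$. Call $R$ *reserved* if $g(R)\ge\theta$.

**Detours.** We perform $\lceil M/2\rceil$ steps. At step $t$, let $X_t$ be the union of $X_0$, the reserved resources, and the resources met by earlier detours. Define alive vertices with respect to $X_t$. Choose a uniformly random unprocessed path $P$ and reveal its tails. A tail is *usable* if:

- it avoids $X_0$ and ends at an alive vertex;
- each resource that it meets is met by fewer than $c$ of the sets $P'^+$ of earlier paths $P'$;
- each unreserved resource that it meets is met by none of those sets.

A vertex of $P$ is *good* if one of its tails is usable, and *bad* otherwise. If an end of $P$ is bad, discard $P$. Otherwise, consider each maximal run of bad vertices. Take a usable tail from each of the two good vertices next to the run, and form a pair from the ends of these two tails. In order along $P$, these pairs form a request.

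Solve the request by Lemma 14, in the subnetwork of Lemma 12. The lemma is applied to the distribution of the request before $P$ is chosen; this distribution can be simulated with fresh tails. The vertex set $D_t$ of the links used is the *detour* of step $t$. Each free jump is realized by two usable tails and a run of good vertices of $P$. We obtain a walk between the ends of $P$.

All these walks avoid $X_0$. A reserved resource meets no detour, and it meets usable tails of at most $c$ paths. An unreserved resource meets at most one detour, and usable tails of at most one path. Every good vertex lies on a usable tail. Since $c\ge2$, the load is at most $c$, and (T3) transfers the walks to $H$.

**Bad Vertices.** Put $\chi(R)=\min\{1,\max\{0,2-g(R)/\theta\}\}$. This equals 1 if $R$ is unreserved. For $u\in P$ define
$$s_1(P,u)=\sum_R\psi(u,R)\,1[\text{at least }c\text{ sets }P'^+\text{ with }P'\ne P\text{ meet }R],$$
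$$s_2(P,u)=\sum_R\psi(u,R)\chi(R)\,1[\text{some }P'^+\text{ with }P'\ne P\text{ meets }R],$$
$$s(P,u)=\min\{1,\ 10s_1(P,u)+20(s_2(P,u)-0.05)_+\}.$$

Suppose (4) holds at step $t$. Given the history, a fresh tail from $u$ is unusable with probability at most $z(u)+s_1+s_2+0.01$. This is less than $1/2$ if $z(u)<0.1$ and $s<1$. So, whatever the hidden tails are,
$$\Pr[u\text{ is bad on }P\mid\text{history},P]\le2^{-j_0}+10z(u)+s(P,u).\tag{6}$$

The expected number of sets $P'^+$ that meet a given resource is at most $Kp$, and different pairs are independent. Hence $\mathbb E[s_1\mid P]\le K(Kp)^c$.

To bound $s_2$, fix all canonical paths. If $\chi(R)>0$, then $\psi(u,R)\le g(R)<2\theta$. So each sampled tail contributes at most $2K_2\theta=1/(500j_0)$ to $s_2$. The expected total of these independent contributions is at most $j_0\sum_R\psi(u,R)\chi(R)g(R)\le1/500$. By a Chernoff bound, $\Pr[s_2>0.05]\le2^{-j_0}$. Therefore
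$$\mathbb E[s(P,u)\mid P]\le K(Kp)^c+2^{-j_0}.\tag{7}$$

Let $x(u)$ be the sum of $s(P,u)$ over the first $\lceil L\rceil$ canonical paths through $u$, in the order of the pairs. This is a function of independent variables, one for each pair, which record its selection, its path and its tails. Changing one variable changes $x$ by at most $\Lambda\kappa^31_{P^+}$, summed over the old and the new path.

We have $\mathbb E[1_{P^+}\mid P]\le j_0\kappa1_P$, and $P$ is light. A Chernoff bound over the tails shows that $\kappa^31_{P^+}$ is sparse w.h.p. So Lemmas 10(b) and 13 apply to $x$. Together with (7), (T4) and $N\le L$, they show that w.h.p.
$$\Big\|\,u\mapsto\sum_{P\ni u}\big(2^{-j_0}+10z(u)+s(P,u)\big)\Big\|\le\rho,\qquad\rho=(Kp)^{c+1}+L^{-5}.\tag{8}$$

**The Demand of a Step.** Fix $S\subseteq V$. Label each vertex $u$ by the side of $S$ that has the larger $\mu_u$-mass. If $u$ and $v$ have different labels, then $Q_{uv}(S)\ge1/2$. A tail from $u$ ends on the side opposite to the label of $u$ with probability at most $Q_{uv}(S)$, for any $v$.

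Suppose $S$ separates a pair of the request. Then $P$ has an edge $uv$ with $v$ bad such that either the two labels differ, or one of the tails at $u$ ends opposite to the label of $u$. Given the history and $P$, the tails at $u$ are independent of whether $v$ is bad. Also $Q_{uv}\le qQ_v$. So the expected number of separated pairs is at most
$$O(j_0q)\sum_{v\in P}\Pr[v\text{ is bad}]\,Q_v(S).$$

The path $P$ is uniform among at least $M/2$ paths. By (6) and (8), the expected demand across $S$ is at most $Kq\rho\,d(S)/M$. If (4) holds, Lemma 12 and (F1) route this demand with congestion $\eta=KqL\rho/M$. Lemma 14 then gives a light detour with
$$\Pr[v\in D_t\mid\text{history}]\le KqL\rho/M\qquad\text{for all }v.\tag{9}$$

**Wrapping Up.** For the analysis, stop the process at the first step at which (4) fails, the expected demand exceeds the bound above, or the sampling in Lemma 14 fails. The first two conditions are determined by the history. We have shown that the second cannot occur while (4) and (8) hold. It remains to show that (4) holds throughout w.h.p.

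The indicator of $X_t\setminus X_0$ is at most $\theta^{-1}\kappa^2N+\kappa\sum_{t'<t}1_{D_{t'}}$. Hence the indicator of the dead vertices is at most
$$100\Big(z+\theta^{-1}\kappa^3N+\kappa^2\sum_{t'<t}1_{D_{t'}}\Big).$$
The term $z$ is handled by (T4). The other two terms are sums of sparse vectors, one for each canonical path and one for each detour. By (9), their conditional expectations add up in each coordinate to at most
$$Kp+KqL\rho\le K/K^*+L^{-2}.$$
This is the step that uses the exponent $1/(c+1)$ in the choice of $p$.

Take $K^*$ large. Lemmas 10(a) and 13, with $\|\mathbf 1\|\le K$, give the first condition in (4) at all steps. For the second condition, take the inner product with $\mu_u$. By Lemma 13 the increments are at most $\Lambda/W$, and the scalar Freedman inequality applies. So w.h.p. the process never stops early.

In expectation we process at least $pm/(2q)$ paths, apart from the negligible failure probability. By (6), (7) and the bound on $\mathbb Ez$ in (T4), the expected number discarded because of a bad end is at most $pm/(8q)$. The expected number routed is therefore at least $pm/(4q)$. This proves Theorem 4, and completes the proof of Theorem 1. □
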